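\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}_0}
\newcommand{\EE}{\mathbb{E}_0}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calB}{\mathcal{B}_n}
\newcommand{\calE}{\mathcal{E}_n}
\newcommand{\ls}{\underline{\sigma}}
\newcommand{\us}{\overline{\sigma}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Posterior Contraction for the\\ Bayesian Repulsive Gaussian Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
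We give an elementary proof of the posterior contraction theorem of Xie and Xu for repulsive Gaussian mixtures on $\R^p$. It rests on one estimate: if the observations lie in a ball of radius $O(\sqrt{\log n})$, then the log marginal likelihood is within a power of $\log n$ of the maximal log-likelihood over all mixing distributions. Contraction follows by taking a square root and an expectation. No sieves, covering numbers, tests or Kullback--Leibler neighborhoods are needed, and the only outside result beyond basic calculus and probability is Carath\'eodory's theorem. The argument uses fewer assumptions and gives almost sure convergence. It also lowers the exponent in the rate $(\log n)^t/\sqrt n$ from $t>p+(\alpha+2)/4$ to $t=p/2+\alpha/4$, where $\alpha$ is the tail exponent of the prior on the centers.

\medskip\noindent\textbf{Key Words:} Density Estimation, Marginal Likelihood, Posterior Contraction, Repulsive Prior
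\end{abstract}

\section{Introduction}

A repulsive prior for a mixture model penalizes nearby component centers, so that the fitted clusters do not duplicate one another. Such a prior vanishes on part of the parameter space, and one may worry that it estimates a density less well than an independent prior does. For a true density with finitely many components, this question was studied by \citet{petralia} and \citet{quinlan}. \citet{xiexu} introduced the repulsive Gaussian mixture (RGM) model and treated an arbitrary sub-Gaussian mixing distribution. Their main convergence result, Theorem 4, gives contraction in $L_1$ at the rate
\begin{equation}\label{eq:old}
(\log n)^t/\sqrt n\qquad\text{for every }t>p+\frac{\alpha+2}{4}.
\end{equation}
The purpose of this paper is to prove that theorem directly.

The usual route to such rates is that of \citet{ggv} and \citet{gv}. One builds a sieve of small entropy and bounds from below the prior mass of a Kullback--Leibler neighborhood of the truth. For the RGM model, \citet{xiexu} need a bound on the normalizing constants of the prior, an entropy bound, a summability estimate over a partitioned sieve, and five approximation lemmas. These are combined with an inequality of \citet{wongshen} and a general contraction theorem of \citet{krv}. The extension to Wasserstein repulsion by \citet{huangng} follows the same plan.

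A different route goes back to \citet{walkerhjort}. The square root of a likelihood ratio has an explicit expectation, and they used this to obtain consistency, either after replacing the likelihood by its square root or after bounding the remaining factor by the maximum likelihood. The first option gives rates from prior mass alone, but for a modified posterior \citep{mhw,bpy}. The second concerns the ordinary posterior, but needs separate control of the maximum likelihood. \citet{bw} use such control to prove consistency for Gaussian location mixtures.

Our proof takes the second option and adds two observations. First, the maximum likelihood needs no separate treatment. The prior mass bound that one must prove for the true density holds, with the same proof, for \emph{every} Gaussian mixture in the model. The normalizing constant of the posterior therefore dominates all likelihoods at once, up to a controlled factor. Second, this bound requires only a one-sided, pointwise approximation on a ball containing the data. Distant centers can then be moved to the origin, and no conversion between distances is needed.

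Several ingredients are borrowed. Comparing the marginal likelihood with the maximum likelihood is standard in universal prediction \citep[Chapter 9]{cbl}. Discretization by Taylor expansion and Carath\'eodory's theorem is taken from \citet{gv}. The shrunken simplex used for the weights is the device of \citet{blumkalai}.

Section \ref{sec:model} recalls the model, Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} concludes. Proofs are in the Supplementary Material, where Section \ref{app:main} contains the whole argument for the contraction theorem.

\section{Bayesian Repulsive Mixture Model}\label{sec:model}

Let $\calS$ be a compact set of positive definite $p\times p$ matrices, and let $\phi(y\mid\mu,\Sigma)$ be the $\mathrm N(\mu,\Sigma)$ density. A \emph{mixing distribution} is any probability measure $F$ on $\R^p\times\calS$. It defines the density
\[
f_F(y)=\int\phi(y\mid\mu,\Sigma)\dd F(\mu,\Sigma).
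\]
Under the RGM prior $\Pi$ of \citet{xiexu}, $f=f_F$ with $F=\sum_{k=1}^Kw_k\delta_{(\mu_k,\Sigma_k)}$ and $K\sim p_K$. Given $K$, the weights, covariances and centers are independent. The weight vector has the symmetric Dirichlet distribution with parameter $\beta$ on the simplex $\Delta^K\subset\R^K$. The covariances are i.i.d.\ from a distribution $P_\Sigma$ on $\calS$. The centers have joint density
\[
\frac1{Z_K}\,h_K(\mu_1,\dots,\mu_K)\prod_{k=1}^Kp_\mu(\mu_k),
\]
where $p_\mu$ is a probability density and $Z_K$ is the normalizing constant. Here $h_1=1$, and for $K\ge2$ either
\begin{equation}\label{eq:h}
h_K=\min_{k<k'}g(\|\mu_k-\mu_{k'}\|)
\qquad\text{or}\qquad
h_K=\prod_{k<k'}g(\|\mu_k-\mu_{k'}\|)^{1/K},
\end{equation}
with $g:[0,\infty)\to[0,1]$ nondecreasing. Since $h_K\le1$, we have $Z_K\le1$.

\section{Theoretical Properties of the Posterior Distribution}\label{sec:theory}

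\subsection{Preliminaries and Notations}

The observations $y_1,y_2,\dots$ are i.i.d.\ with density $f_0$, and $\PP$ and $\EE$ refer to their law. The likelihood and the marginal likelihood are
\[
\ell_n(f)=\prod_{i=1}^nf(y_i),\qquad m_n=\int\ell_n(f)\dd\Pi .
\]
The posterior $\Pi(\cdot\mid y_{1:n})$ has density $\ell_n(f)/m_n$ with respect to $\Pi$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Hellinger distance is defined by $H^2(f,f_0)=1-\int\sqrt{ff_0}$. The Cauchy--Schwarz inequality gives $\|f-f_0\|_1\le2\sqrt2\,H(f,f_0)$.

We keep the labels of \citet{xiexu} for the conditions, and a star marks a modified condition. Three conditions concern the model.
\begin{itemize}
\item[\textbf{A0}] $f_0=f_{F_0}$, where $F_0(\|\mu\|\ge r)\le B_1e^{-b_1r^2}$ for all $r>0$ and some $B_1,b_1>0$.
\item[\textbf{A1}] There are $c_2,\delta>0$ such that $g(x)\ge c_2\epsilon$ if $0<\epsilon<\delta$ and $x\ge\epsilon$.
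\item[\textbf{A3}] All eigenvalues of matrices in $\calS$ lie in $[\ls^2,\us^2]\subset(0,\infty)$.
\end{itemize}
Four concern the prior.
\begin{itemize}
\item[\textbf{B1}] $0<\beta\le1$.
\item[\textbf{B3}] $p_\mu(\mu)\ge B_3\exp(-b_3\|\mu\|^\alpha)$ on $\R^p$, where $\alpha\ge2$ and $B_3,b_3>0$.
\item[\textbf{B4*}] There are $c,d>0$ such that $P_\Sigma(\Sigma:\|\Sigma-\Sigma'\|\le x)\ge cx^d$ for all $\Sigma'\in\calS$ and $0<x\le1$.
\item[\textbf{B5*}] $p_K(K)\ge Z_K\exp(-b_4K\log K)$ for some $b_4>0$ and all large $K$.
\end{itemize}
The original B5 requires the lower bound in B5* without the factor $Z_K\le1$, and also requires
\begin{equation}\label{eq:Ktail}
\Pi(K\ge k)\le\exp(-B_4k\log k)\quad\text{for some $B_4>0$ and all large }k.
\end{equation}
Our proof of contraction does not need \eqref{eq:Ktail}. Nor does it need the original conditions A2 (square integrability of $\log g$), A4 (simultaneous diagonalizability of $\calS$) or B2 (a sub-Gaussian tail for $p_\mu$).

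\begin{example}
Under the original A4 and B4, $\Sigma=U\operatorname{diag}(\lambda_1,\dots,\lambda_p)U^\top$ for a fixed orthogonal $U$, and the $\lambda_j$ are i.i.d.\ with a density $p_\lambda$ whose support is $[\ls^2,\us^2]$. The proof of Theorem 4 in \citet{xiexu} uses this in the sense that $\min_{[\ls^2,\us^2]}p_\lambda>0$, and we read it in the same way. Each $\lambda_j$ then falls within $x$ of a given point of the interval with probability at least $\min(x,\us^2-\ls^2)\min p_\lambda$. Hence B4* holds with $d=p$, and the original hypotheses imply ours. Some quantitative reading of B4 is unavoidable: Section \ref{app:support} shows that \eqref{eq:old} can fail if only the topological support is prescribed.
\end{example}

Throughout, $L=\log n$ and $\eta=n^{-2}$. By A0 and A3, $\|y_1\|$ is stochastically bounded by $\|\mu\|+\us\|z\|$, with $\mu$ drawn from $F_0$ and $z$ standard normal. Both terms have sub-Gaussian tails. We can thus fix $a>0$ such that $\PP(\|y_1\|>a\sqrt L)\le n^{-3}$ for large $n$. Put
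\begin{equation}\label{eq:ball}
\calB=\{y:\|y\|\le a\sqrt L\},\qquad \calE=\{y_1,\dots,y_n\in\calB\},\qquad\text{so that}\quad\PP(\calE^c)\le n^{-2}.
\end{equation}
The letter $C$ denotes constants that may change from line to line. These constants, and the meaning of ``large $n$'', depend only on $p$ and the constants in the conditions. In particular, they do not depend on the mixing distribution $F$ in the statements below.

\subsection{Lower Bound for the Marginal Likelihood}

The first lemma shows that on $\calB$ any mixture is almost dominated by one with few components. No tail condition on $F$ is needed, because only one inequality is asserted.

\begin{lemma}\label{lem:finite}
Assume A3. For large $n$ there is an integer $N$, with $L\le N\le CL^p$, that has the following property. For every mixing distribution $F$ there is a mixing distribution $F^\star=\sum_{k=1}^Nw_k^\star\delta_{(\mu_k^\star,\Sigma_k^\star)}$ such that $\|\mu_k^\star\|\le C\sqrt L$ for all $k$ and
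\[
f_{F^\star}\ge(1-2\eta)f_F\quad\text{on }\calB .
\]
Zero weights and repeated atoms are allowed.
\end{lemma}

Small perturbations of $F^\star$ satisfy nearly the same inequality, and most of them have separated centers. This gives a prior mass bound.

\begin{lemma}\label{lem:mass}
Assume A1, A3, B1, B3, B4* and B5*. For large $n$ and every mixing distribution $F$,
\[
\Pi\big(f\ge e^{-1/n}f_F\text{ on }\calB\big)\ge\exp(-CL^{p+\alpha/2}).
\]
\end{lemma}

Multiplying over the observations yields the central estimate.

\begin{proposition}\label{prop:main}
Under the conditions of Lemma \ref{lem:mass}, there is a constant $C_0>0$ such that, with $D_n=C_0L^{p+\alpha/2}$, the following holds on $\calE$ for large $n$:
\[
\ell_n(f_F)\le e^{D_n}m_n\qquad\text{for every mixing distribution }F.
\]
\end{proposition}

\subsection{Posterior Contraction Rate}

Proposition \ref{prop:main} applies both to $f_0$ and to every $f$ drawn from the prior. The geometric mean of these two inequalities bounds the posterior density by $e^{D_n}\sqrt{\ell_n(f)/\ell_n(f_0)}$, whose expectation is explicit.

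\begin{theorem}\label{thm:main}
Assume A0, A1, A3, B1, B3, B4* and B5*, with either choice in \eqref{eq:h}. For large $n$ and every $\epsilon>0$,
\begin{equation}\label{eq:main}
\EE\,\Pi\big(H(f,f_0)>\epsilon\mid y_{1:n}\big)\le n^{-2}+\exp(D_n-n\epsilon^2).
\end{equation}
Consequently, with $M=4\sqrt{C_0}$,
\[
\Pi\Big(\|f-f_0\|_1>M\frac{(\log n)^{p/2+\alpha/4}}{\sqrt n}\;\Big|\;y_{1:n}\Big)\to0\qquad\PP\text{-almost surely.}
\]
\end{theorem}

Since $p/2+\alpha/4<p+(\alpha+2)/4$, this contains Theorem 4 of \citet{xiexu}, which asserts convergence in probability at the rate \eqref{eq:old}. Weak and strong consistency of the posterior follow as well.

\begin{remark}
The exponent improves for two reasons. There is no sieve, which saves a factor $\sqrt{\log n}$. Also, Lemma \ref{lem:finite} matches the $O(L^p)$ coefficients of a polynomial in $y$, whereas the original proof matches $O(L^{2p})$ mixed moments of the parameters. For $\alpha=2$ the squared rate is $(\log n)^{p+1}/n$. This equals the bound of \citet{saha} for maximum likelihood in location mixtures, and is a factor $\log n$ above the minimax lower bound of \citet{kim} for squared Hellinger loss.
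\end{remark}

\subsection{The Posterior of $K$}

Proposition \ref{prop:main} also says that on $\calE$ the posterior is at most $e^{D_n}$ times the prior. This controls the number of components.

\begin{corollary}\label{cor:K}
Assume the conditions of Theorem \ref{thm:main} and \eqref{eq:Ktail}. Then
\[
\Pi\Big(K\ge\frac{2C_0}{B_4}\,\frac{(\log n)^{p+\alpha/2}}{\log\log n}\;\Big|\;y_{1:n}\Big)\to0\qquad\PP\text{-almost surely.}
\]
\end{corollary}

In their study of $K$, \citet{xiexu} take $\calS=\{\Sigma_0\}$, $\beta=1$, $p_\mu=\phi(\cdot\mid0,\tau^2I)$, $g(x)=x/(g_0+x)$ and $p_K(K)\propto Z_K\lambda^K/K!$. Then B4* is trivial, and B5* and \eqref{eq:Ktail} follow from $(K/e)^K\le K!\le K^K$ and $Z_K\le1$. Corollary \ref{cor:K} therefore strengthens their Corollary 1 from sublinear to polylogarithmic growth of $K$.

\begin{remark}\label{rem:five}
For the same prior, Theorem 5 of \citet{xiexu} states a finite-sample bound on the posterior tail of $K$, with a leading constant that depends only on $\lambda$. That statement is separate from the contraction theorem, and we do not reprove it. In fact it cannot hold with a constant independent of $F_0$, as Section \ref{app:five} shows.
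\end{remark}

\section{Conclusion}\label{sec:conclusion}

For the RGM model, one prior mass bound that is uniform over mixing distributions gives consistency, a nearly parametric contraction rate, and a bound on the number of components. Repulsion enters only through $Z_K\le1$ and a lower bound for $h_K$ at separated centers. The method does rely on the lower bound for the eigenvalues in A3. Without it the likelihood is unbounded and Proposition \ref{prop:main} fails, so priors with arbitrarily small variances would need a further argument.

\clearpage
\begin{center}\Large\textbf{Supplementary Material}\end{center}
\appendix

\section{Supporting Results}

\noindent\textbf{Carath\'eodory's theorem.} \emph{In a real vector space of dimension less than $N$, every point in the convex hull of a set is a convex combination of at most $N$ points of that set.}

\medskip
We use it as follows. Let $\theta\mapsto T_\theta$ be a continuous map from a compact set $\Theta$ into such a space, and let $F$ be a probability measure on $\Theta$. The convex hull of the image is compact, so it contains $\int T_\theta\dd F$. Hence $\int T_\theta\dd F=\int T_\theta\dd F^\star$ for a probability measure $F^\star$ supported on at most $N$ points of $\Theta$.

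\section{Proofs for Posterior Contraction Rate}\label{app:main}

\subsection*{Proof of Lemma \ref{lem:finite}}
\begin{proof}
Put $R=a\sqrt L$, $R'=(1+\us/\ls)R$ and $q=q(y;\mu,\Sigma)=\frac12(y-\mu)^\top\Sigma^{-1}(y-\mu)$. If $y\in\calB$ and $\|\mu\|>R'$, then
\[
q(y;\mu,\Sigma)\ge\frac{(R'-R)^2}{2\us^2}=\frac{R^2}{2\ls^2}\ge q(y;0,\Sigma).
\]
Moving every such center to the origin, with its covariance unchanged, can only increase $f_F$ on $\calB$. We may therefore assume that $F$ is carried by the compact set $\Theta=\{\|\mu\|\le R'\}\times\calS$.

On $\calB\times\Theta$ we have $0\le q\le Q$, where $Q=L+(R+R')^2/(2\ls^2)$ satisfies $L\le Q\le CL$. Let $J=\lceil e^2Q\rceil$. By Taylor's theorem and $J!\ge(J/e)^J$,
\[
\Big|e^{-q}-\sum_{j=0}^{J-1}\frac{(-q)^j}{j!}\Big|\le\frac{Q^J}{J!}\le e^{-J}\le e^{-3Q}\le\eta e^{-q}.
\]
For $\theta=(\mu,\Sigma)\in\Theta$ define $T_\theta(y)=\det(2\pi\Sigma)^{-1/2}\sum_{j=0}^{J-1}(-q)^j/j!$. Then
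\[
(1-\eta)\phi(y\mid\theta)\le T_\theta(y)\le(1+\eta)\phi(y\mid\theta),\qquad y\in\calB .
\]
Each $T_\theta$ is a polynomial in $y$ of degree at most $2J-2$, and its coefficients are continuous in $\theta$. Such polynomials form a space of dimension at most $(2J-1)^p$. Take $N=(2J)^p$, so that $L\le N\le CL^p$. Carath\'eodory's theorem gives an $F^\star$ on at most $N$ points of $\Theta$ with $\int T_\theta\dd F^\star=\int T_\theta\dd F$. On $\calB$,
\[
(1+\eta)f_{F^\star}\ge\int T_\theta\dd F^\star=\int T_\theta\dd F\ge(1-\eta)f_F .
\]
Finally, $(1-\eta)/(1+\eta)\ge1-2\eta$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:mass}}
\begin{proof}
Take $N$ and $F^\star$ from Lemma \ref{lem:finite}. Let $\mathcal A$ be the event that $K=N$ and, for all $k\le N$,
\[
w_k\ge(1-\eta)w_k^\star,\qquad\|\Sigma_k-\Sigma_k^\star\|\le\eta,\qquad\|\mu_k-\mu_k^\star\|\le\eta .
\]
The gradients of $\log\phi(y\mid\mu,\Sigma)$ in $\mu$ and $\Sigma$ are $u$ and $\frac12(uu^\top-\Sigma^{-1})$, where $u=\Sigma^{-1}(y-\mu)$. On the segment from $(\mu_k^\star,\Sigma_k^\star)$ to $(\mu_k,\Sigma_k)$ we have $\|\mu\|\le C\sqrt L$ and $\|\Sigma^{-1}\|\le\ls^{-2}$. Both gradients thus have norm at most $CL$ there when $y\in\calB$. Hence on $\mathcal A$, for large $n$,
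\[
f\ge(1-\eta)e^{-CL\eta}f_{F^\star}\ge(1-\eta)(1-2\eta)e^{-CL\eta}f_F\ge e^{-1/n}f_F\quad\text{on }\calB .
\]

It remains to bound $\Pi(\mathcal A)$, which is the product of the following four factors.

\emph{Number of components.} By B5*, $p_K(N)/Z_N\ge N^{-b_4N}$.

\emph{Weights.} The admissible weights form the set $(1-\eta)w^\star+\eta\Delta^N$. In the coordinates $w_1,\dots,w_{N-1}$ it has volume $\eta^{N-1}/(N-1)!\ge(\eta/N)^N$. By B1 the Dirichlet density is at least $\Gamma(N\beta)/\Gamma(\beta)^N$, and $\Gamma(N\beta)\ge1$ for large $n$. This factor is therefore at least $\{\eta/(N\Gamma(\beta))\}^N$.

\emph{Covariances.} By B4*, this factor is at least $(c\eta^d)^N$.

\emph{Centers.} This factor is $\int_Wh_N\prod_kp_\mu(\mu_k)\dd\mu_k$, where $W$ is the product of the balls of radius $\eta$ around the $\mu_k^\star$. For each pair $k<k'$, the inequality $\|\mu_k-\mu_{k'}\|<\eta^2$ holds on at most a fraction $\eta^p$ of $W$: once $\mu_{k'}$ is fixed, it confines $\mu_k$ to a ball of radius $\eta^2$. Since $N^2\eta^p\le1/2$ for large $n$, the centers are pairwise $\eta^2$-separated on at least half of $W$. There A1 gives $h_N\ge(c_2\eta^2)^N$ for both choices in \eqref{eq:h}, because $c_2\eta^2\le1$. By B3, the factor is at least
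\[
\tfrac12\big\{v_p\eta^p\cdot c_2\eta^2\cdot B_3\exp(-CL^{\alpha/2})\big\}^N,
\]
where $v_p$ is the volume of the unit ball.

For large $n$ we have $\log N\le L$. Also $\log(1/\eta)=2L$ and $\alpha\ge2$. Each of the four factors is thus at least $\exp(-CNL^{\alpha/2})$, and $N\le CL^p$ finishes the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:main}}
\begin{proof}
On $\calE$, every $f$ in the event of Lemma \ref{lem:mass} satisfies $\ell_n(f)\ge e^{-1}\ell_n(f_F)$. Integrating over that event gives $m_n\ge\exp(-1-CL^{p+\alpha/2})\,\ell_n(f_F)$. Take $C_0=C+1$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
On $\calE$, Proposition \ref{prop:main} for $f$ and for $f_0$ gives $\sqrt{\ell_n(f)\ell_n(f_0)}\le e^{D_n}m_n$, that is,
\[
\frac{\ell_n(f)}{m_n}\le e^{D_n}\sqrt{\frac{\ell_n(f)}{\ell_n(f_0)}} .
\]
By independence, $\EE\sqrt{\ell_n(f)/\ell_n(f_0)}=\{1-H^2(f,f_0)\}^n$. Tonelli's theorem and \eqref{eq:ball} yield
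\begin{align*}
\EE\,\Pi\big(H(f,f_0)>\epsilon\mid y_{1:n}\big)
&\le\PP(\calE^c)+e^{D_n}\int_{\{H(f,f_0)>\epsilon\}}\{1-H^2(f,f_0)\}^n\dd\Pi\\
&\le n^{-2}+e^{D_n-n\epsilon^2},
\end{align*}
which is \eqref{eq:main}. For $\epsilon=\sqrt{2D_n/n}$ the bound is $n^{-2}+e^{-D_n}$. This is summable because $D_n\ge C_0L^2$, so the posterior probabilities tend to zero almost surely. The $L_1$ statement follows from $\|f-f_0\|_1\le2\sqrt2\,H(f,f_0)$.
\end{proof}

\section{Proof for the Model Complexity}

\begin{proof}[Proof of Corollary \ref{cor:K}]
Let $k_n=\lceil2D_n/(B_4\log L)\rceil$. For large $n$ we have $k_n\ge L$. On $\calE$, Proposition \ref{prop:main} and \eqref{eq:Ktail} then give
\[
\Pi(K\ge k_n\mid y_{1:n})\le e^{D_n}\Pi(K\ge k_n)\le\exp(D_n-B_4k_n\log L)\le e^{-D_n}.
\]
By \eqref{eq:ball} and the Borel--Cantelli lemma, almost surely $\calE$ holds for all large $n$.
\end{proof}

\section{Two Counterexamples}

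These examples justify two comments in Section \ref{sec:theory}. They are not used in the proofs above.

\subsection{Full Topological Support Is Not Enough in B4}\label{app:support}

Let $p=1$, $\calS=[1,2]$ and $f_0=\phi(\cdot\mid0,1)$. Define $P_\Sigma([1,1+s])=\exp(1-s^{-8})$ for $0<s\le1$. This distribution has a density and has support $[1,2]$. Choose the rest of the prior to satisfy the other original conditions. In particular, the prior mean $\bar K$ of $K$ is finite.

If all components of $f$ have variance at least $1+s$, then
\[
\|f-f_0\|_1\ge\int\cos(y)\{f_0(y)-f(y)\}\dd y\ge e^{-1/2}-e^{-(1+s)/2}\ge s/5 .
\]
Take $s=n^{-1/4}$. By a union bound, $A_n=\{\|f-f_0\|_1<n^{-1/4}/5\}$ has prior probability at most $\bar Ke^{1-n^2}$.

The event that all centers lie in $[-1,1]$ has some prior probability $\pi_0>0$, and on it $f(y)/f_0(y)\ge e^{-|y|-1}$. Hence $m_n\ge\pi_0e^{-2n}\ell_n(f_0)$ whenever $\sum_i|y_i|\le n$. The probability of this last event tends to one, since $\EE|y_1|<1$. As $\EE\{\ell_n(f)/\ell_n(f_0)\}=1$, we obtain
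\[
\EE\,\Pi(A_n\mid y_{1:n})\le o(1)+\pi_0^{-1}e^{2n}\bar Ke^{1-n^2}\to0 .
\]
The posterior therefore does not contract at the rate \eqref{eq:old}.

\subsection{The Finite-Sample Bound in Remark \ref{rem:five}}\label{app:five}

Take $p=1$, $\Sigma_0=\tau=1$ and $g_0=0$, a case that Theorem 5 of \citet{xiexu} expressly includes. That theorem then implies, for $n\ge4$ and every centered sub-Gaussian $F_0$,
\begin{equation}\label{eq:five}
\EE\,\Pi(K\ge n\mid y_{1:n})\le C(\lambda)\,e^{n/2}\sum_{k\ge n}\frac{\lambda^k}{(e^\lambda-1)k!}.
\end{equation}
The right side tends to zero as $n\to\infty$. We show that for each fixed $n$ the supremum of the left side over $F_0$ equals one.

Let $F_0$ be the law of $sx$, where $s>0$ and $x$ is uniform on $\{\pm10^j:1\le j\le J\}$. Write $y_i=sx_i+z_i$ with $z_i$ standard normal. With probability at least $1-n^2/J$ the $|x_i|$ are distinct. Fix such $x_i$, and fix the $z_i$. Integrating out the centers shows that the posterior probability of a partition $\mathcal C$ of the observations into clusters is proportional to
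\[
\omega(\mathcal C)\exp\Big\{\frac12\sum_{b\in\mathcal C}\frac{(\sum_{i\in b}y_i)^2}{1+|b|}\Big\},
\]
where $\omega(\mathcal C)>0$ does not depend on the data. For a block $b$ with $|b|\ge2$,
\[
\frac{(\sum_{i\in b}x_i)^2}{1+|b|}\le\frac13\Big(\frac{10}9\Big)^2\max_{i\in b}x_i^2<\sum_{i\in b}\frac{x_i^2}{2}.
\]
The coefficient of $s^2$ in the exponent is thus uniquely maximized by the partition into singletons. As $s\to\infty$, the posterior probability of that partition tends to one, and it forces $K\ge n$. By Fatou's lemma,
\[
\liminf_{s\to\infty}\EE\,\Pi(K\ge n\mid y_{1:n})\ge1-n^2/J .
\]
Letting $J\to\infty$ contradicts \eqref{eq:five} for large $n$.

\end{document}
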